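\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\newtheorem{fact}{Fact}

\begin{document}
\title{Tight Bounds for Monotone Multiplication of Clustered
Boolean Matrices on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monotone Multiplication of Clustered Boolean Matrices}
\institute{}
\maketitle

\begin{abstract}
Lingas showed that two $n\times n$ Boolean matrices $A$ and $B$ can be
multiplied in $\tilde{O}(\sqrt{M/n+1})$ rounds on the congested clique if
the rows of $A$ have a minimum spanning tree (MST) of Hamming cost at most
$M$. His basic protocol is {\em monotone in $B$}: its communication pattern
does not depend on $B$, and it applies only nondecreasing functions to data
derived from $B$. We prove that for all $n\le M\le n^2$, the optimal number
of rounds for randomized protocols monotone in $B$ is
$$\Theta\left(1+\frac{1}{\log n}
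\left(\frac Mn\log\frac{4n^2}{M}\right)^{1/3}\right).$$
The lower bound allows arbitrary computation on $A$ and arbitrary
nondecreasing local functions of bits or of $O(\log n)$-bit integers.
We also prove that if a single node is to construct an $O(1)$-approximate
MST of $n$ points in $\{0,1\}^n$ from one separately computed sketch per
point, then the sketches need $\Omega(\log^2 n)$ bits. This matches the
size of the sketches in Lingas's MST protocol.
\keywords{Boolean matrix product \and Hamming space \and minimum spanning
tree \and congested clique \and monotone computation \and lower bound}
\end{abstract}

\section{Introduction}
The congested clique, which goes back to Lotker et al. \cite{LPPP05},
consists of $n$ nodes working in synchronous rounds. A round lets every
ordered pair of nodes exchange its own message of $O(\log n)$ bits, and
local computation is free. In the matrix multiplication problem, node $i$
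starts with the $i$-th rows of two $n\times n$ matrices $A$ and $B$, and it
has to output the $i$-th row of their product.

Censor-Hillel et al. \cite{CK19} solved this problem in $O(n^{1/3})$ rounds
over semirings and in $O(n^{1-2/\omega+\epsilon})$ rounds over rings, where
$\omega$ is the exponent of matrix multiplication. With the recent bound
$\omega\le 9/4$ \cite{ABZ26,OAI26}, the latter is $O(n^{1/9+\epsilon})$.
Protocols for sparse matrices were given in \cite{CDKL21,CLT20}.

Building on a sequential algorithm from \cite{BL01}, Lingas \cite{Lin24}
considered clustered Boolean matrices. If the rows of $A$ have a minimum
spanning tree (MST) of cost at most $M$ in the Hamming space $\{0,1\}^n$,
then his protocol CLUS-MAT takes $\tilde{O}(\sqrt{M/n+1})$ rounds with high
probability (w.h.p.). It calls an $O(\log^3 n)$-round protocol HMST, in
which the first node builds an approximate MST from an $O(\log^2 n)$-bit
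sketch of each row. We ask how far these two protocols can be improved.

A superconstant lower bound for unrestricted protocols would imply new
circuit lower bounds \cite{DKO14}, so some restriction is to be expected.
The known lower bounds count the data movement needed to execute a
prescribed algorithm. For instance, $\Omega(n^{1/3})$ rounds are needed if
every product $a_{ik}b_{kj}$ is formed at a node holding both factors and
each entry occupies a message \cite{CK19,ITT04}. There are bounds of the
same kind for sparse matrices \cite{BBD13,DGK26}, including
sparse-times-dense products \cite{GJ10,KAB16}. They do not apply to
CLUS-MAT. Its nodes rebuild many entries of $A$ from few bits, and this is
the very source of its speed.

On the other hand, CLUS-MAT does very little with $B$. It copies entries
along routes that do not depend on $B$, and it takes disjunctions. This
suggests a class of protocols that may do anything with $A$, but are
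{\em monotone in $B$} (Definition~\ref{def: mono}). Such a protocol can
compress, hash or factorize $A$. It can combine data from different columns
of $B$ by disjunctions, conjunctions, thresholds, nonnegative sums or any
other nondecreasing functions, and it can reuse intermediate results. Let
$$\Phi(M)=\left(\frac Mn\log\frac{4n^2}{M}\right)^{1/3}
\qquad\mbox{for } n\le M\le n^2.$$

Our main result is that every bounded-error protocol monotone in $B$ needs
$\Omega(1+\Phi(M)/\log n)$ rounds on inputs of MST cost at most $M$
(Theorem~\ref{theo: lower}). We also give a protocol in this class that
attains the bound (Theorem~\ref{theo: upper}). Thus, within the class, the
square root in Lingas's bound can be replaced by a cube root, and by nothing
smaller. To our knowledge, the lower bound is new even for $M=n^2$, where it
shows that the three-dimensional protocol from \cite{CK19}, with $\log n$
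entries packed in each message, is optimal in the class.

The lower bound starts from classical ideas on monotone circuits. Matrices
without large all-ones submatrices were used for Boolean sums in
\cite{Meh79,Pip80}. Tracing a pair of test inputs through a circuit is due to
Karchmer and Wigderson \cite{KW90}. Gates that are nondecreasing functions of
numbers come from \cite{Pud97}, and the staircase shape of the set of pairs
separated by such a gate is used in \cite{GGKS18}. Counting gates is of no
use here, since a node is an arbitrary monotone gate of huge fan-in, and any
matrix $A$ known in advance can be handled in $O(1)$ rounds. Our additional
step is a decoder that recovers ones of $A$ from the control information of
a node and a short summary of its data. The upper bound is a more routine
combination of the witnesses of \cite{Lin24} with the three-dimensional
partitions of \cite{CDKL21,CK19}. If subtraction is allowed, its exponent can
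also be obtained by applying \cite[Theorem 8]{CDKL21} to the differences
between neighboring rows of $A$.

As for HMST, we prove that its sketches have optimal size. If one node has to
build an $\alpha$-approximate MST from one sketch per point, where
$2\le\alpha\le n^{1/5}$, then the sketches need
$\Omega(\log^2 n/\log\alpha)$ bits (Theorem~\ref{theo: sketch}). Related
lower bounds, some of which also add up information over distance scales,
concern estimating all pairwise distances \cite{MWY13}, estimating the cost
of an MST in a stream \cite{CJLW22}, and finding an MST of a weighted graph
in one round \cite{Rob23}. In our problem the output contains no distances at
all. We also note that standard tools yield an approximate MST in $O(1)$
rounds once the sketches are compared at many nodes.

Section 2 covers routing and defines monotone protocols. Section 3 deals with
approximate MSTs. Sections 4 and 5 contain the lower and the upper bound for
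the Boolean product, and Section 6 discusses the role of monotonicity.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, take $\log$ to base $2$, and assume that $n$ is
sufficiently large. The Hamming distance between $x,y\in\{0,1\}^n$ is
$h(x,y)$, and a coordinate in which they differ is a {\em witness}. A
{\em position} is a pair in $[n]\times[n]$. We identify a Boolean matrix $A$
with the set of positions of its ones. The Boolean product of $A=(a_{ik})$
and $B=(b_{kj})$ is $C=(c_{ij})$. Entropy and mutual information are denoted
by $H$ and $I$.

We need the following case of Finner's generalization of H\"older's
inequality.

\begin{fact}\label{fact: finner}\cite{Fin92}
Let $U_1,\dots,U_N$ be nonnegative functions of a finite collection of
independent random variables. If each variable is read by at most $d$ of the
functions, then
$\mathrm{E}[\prod_t U_t]\le\prod_t(\mathrm{E}[U_t^d])^{1/d}$.
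\end{fact}

\subsection{Routing}
\begin{fact}\label{fact: routing}\cite{Len13}
If every node is the source and the destination of at most $n$ messages, then
all messages can be delivered deterministically in $O(1)$ rounds. Their
contents are forwarded unchanged and do not affect the routes.
\end{fact}

The next two lemmata are standard.

\begin{lemma}\label{lem: route}
If every node is the source and the destination of at most $Rn$ messages, for
an integer $R\ge1$, then $O(R)$ rounds suffice. The contents are again
forwarded unchanged and do not affect the routes.
\end{lemma}
\begin{proof}
Pack the messages with a common source and destination into bundles of $R$,
and send the fewer than $R$ leftovers directly. Every node sends and receives
at most $n$ bundles. Apply Fact~\ref{fact: routing} to the bundles, spending
$O(R)$ rounds on each of its rounds. \qed
\end{proof}

\begin{lemma}\label{lem: multi}
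Suppose that every node has a vector of at most $Rn$ messages and requests the
vector of at most one node. If the requests are known to all nodes, then they
can be satisfied in $2R$ rounds.
\end{lemma}
\begin{proof}
Every node splits its vector into $n$ pieces of at most $R$ messages and
sends the $u$-th piece to node $u$. Then node $u$ sends to every node the
$u$-th piece of the vector requested by that node. \qed
\end{proof}

\subsection{Monotone Protocols}
\begin{definition}\label{def: mono}
A deterministic protocol is {\em monotone in $B$} if each message consists of
a control part and a data part, subject to the following conditions.
\begin{enumerate}
\item The control parts are the messages of an arbitrary protocol that reads
only $A$. The {\em view} of a node consists of its identity, its row of $A$,
and all the control parts that it receives.
\item A data part is a sequence of {\em fields}, i.e., nonnegative integers of
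prescribed positive bit lengths. The view of a node determines the number and
the lengths of the fields in every message that it sends or receives.
\item Each field sent by a node, and each of its output bits, is a
nondecreasing function of its entries of $B$ and of the fields that it has
received earlier. This function is determined by the view of the node.
\end{enumerate}
A randomized protocol is monotone in $B$ if it is so for every setting of its
random bits, which may be shared by all nodes.
\end{definition}

A message can thus carry $\Theta(\log n)$ one-bit fields, one
$\Theta(\log n)$-bit number, or anything in between. The protocol
CLUS-MAT$(A,B)$ from \cite{Lin24} is monotone in $B$. Its Steps 2--8 do not
involve $B$, its Steps 1 and 9 copy entries of $B$, and its Step 10 computes
and forwards disjunctions of such entries. All its routes are determined by
$A$ and the random bits.

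\section{Approximate Minimum Spanning Tree in $\{0,1\}^n$}
In this section, node $i$ holds a point $p_i\in\{0,1\}^n$. We begin with the
subroutine needed in Section 5, which combines two known facts.

\begin{fact}\label{fact: ams}\cite{AMS99}
There is a distribution on $O(\log n)$ vectors in $\{-1,1\}^n$, each given by
an independent $O(\log n)$-bit seed, with the following property. For any
fixed real vector $x$, the inner products of these vectors with $x$ yield
w.h.p. an estimate of $\|x\|_2^2$ with relative error at most $1/3$. The
estimate is a median of means of their squares.
\end{fact}

\begin{fact}\label{fact: now}\cite{Now21}
An MST of an $n$-vertex graph with $O(\log n)$-bit weights, in which each node
knows its incident edges, can be found deterministically in $O(1)$ rounds.
\end{fact}

\begin{lemma}\label{lem: mst}
In $O(1)$ rounds, all nodes can learn a spanning tree of the points whose cost
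is w.h.p. at most twice the minimum.
\end{lemma}
\begin{proof}
The first $O(\log n)$ nodes broadcast one seed each, and node $i$ computes
the inner products of Fact~\ref{fact: ams} for $p_i$. Divide the nodes into
$\lfloor\sqrt n\rfloor$ groups of size $O(\sqrt n)$, and assign each ordered
pair of groups to a distinct node. This node collects the inner products of
both groups. By linearity, it can estimate $h(p_i,p_j)=\|p_i-p_j\|_2^2$ for
all $i$ in the first group and $j$ in the second, and it sends the estimate to
$i$. Every node sends and receives $O(n)$ messages, so Lemma~\ref{lem: route}
applies. Now apply Fact~\ref{fact: now} to the estimates. W.h.p., the
approximation factor is at most $(4/3)/(2/3)=2$. The tree is gathered at the
first node and distributed by Lemma~\ref{lem: multi}. \qed
\end{proof}

In a {\em sketching protocol} with sketch size $s$, the nodes share a random
string $\rho$. Each node $i\ge2$ sends to the first node an $s$-bit string
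$\sigma_i$ that depends only on $i$, $p_i$ and $\rho$. The first node outputs
a spanning tree $T$ on $[n]$ that depends only on $\rho$, $\sigma_1=p_1$ and
$\sigma_2,\dots,\sigma_n$. The protocol is {\em $\alpha$-approximate} if for
any $n$ distinct points with MST cost $M$, the cost of $T$ is at most
$\alpha(M+n)$ with probability at least $2/3$. The protocol HMST from
\cite{Lin24} is of this form, with $\alpha=O(1)$ and $s=O(\log^2 n)$.

An {\em $\eta$-copy} of a point is obtained by flipping its coordinates
independently with probability $\eta$. Let
$\phi_i(\eta)=H(\sigma_i\mid x,\rho)$, where $x$ is uniform in $\{0,1\}^n$ and
$p_i$ is an $\eta$-copy of $x$. We show that these entropies must grow at every
distance scale.

\begin{lemma}\label{lem: scale}
Let $2\le\alpha\le n^{1/5}$, $\eta\ge n^{-1/2}$, and
$\eta'=16\alpha\eta\le1/4$. Every $\alpha$-approximate sketching protocol
satisfies
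$$\sum_{i=2}^n\bigl(\phi_i(\eta')-\phi_i(\eta)\bigr)\ge\frac n7\log n.$$
\end{lemma}
\begin{proof}
Let $K=\lceil\sqrt n\rceil$ and $\delta=(\eta'-\eta)/(1-2\eta)$, so that an
$\eta$-copy of a $\delta$-copy is an $\eta'$-copy. Choose a uniform point $z$,
independent $\delta$-copies $z_1,\dots,z_K$ of $z$, and independent uniform
colors $\lambda_1,\dots,\lambda_n\in[K]$. Let $p_i$ be an $\eta$-copy of
$z_{\lambda_i}$, independently for each $i$.

Given the colors, $h(p_i,p_j)$ is binomial with mean $2\eta(1-\eta)n$ if
$\lambda_i=\lambda_j$, and with mean $2\eta'(1-\eta')n$ otherwise. By
Chernoff's bound, with probability $1-o(1)$ all distances of the first kind
lie in $[\eta n,3\eta n]$ and all those of the second kind lie in
$[\eta'n,3\eta'n]$. In this case the points are distinct, and
$$M+n\le3\eta n^2+3K\eta'n+n\le4\eta n^2.$$
Hence, with probability at least $1/2$, at most
$4\alpha\eta n^2/(\eta'n)=n/4$ edges of $T$ join different colors. When this
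happens, $\lambda=(\lambda_1,\dots,\lambda_n)$ is determined by $T$, the
subset formed by these edges, and at most $n/4+1$ colors. Therefore
$H(\lambda\mid T)\le\frac58n\log K+O(n)$, and
$$I(\lambda;T)\ge\frac38n\log K-O(n)\ge\frac n6\log n.$$

Let $W=(\rho,z,z_1,\dots,z_K)$. It is independent of $\lambda$, and the pairs
$(\lambda_i,\sigma_i)$ are independent given $W$. Thus
$$I(\lambda;T)\le I(\lambda;\sigma_1,\dots,\sigma_n\mid W)
=\sum_{i=1}^n I(\lambda_i;\sigma_i\mid W).$$
The first term of the sum is at most $\log K$. For $i\ge2$, we have
$H(\sigma_i\mid W)\le H(\sigma_i\mid z,\rho)=\phi_i(\eta')$. Since
$z_{\lambda_i}$ is uniform, we also have
$H(\sigma_i\mid W,\lambda_i)=\phi_i(\eta)$. So the $i$-th term is at most
$\phi_i(\eta')-\phi_i(\eta)$, and the lemma follows. \qed
\end{proof}

\begin{theorem}\label{theo: sketch}
For $2\le\alpha\le n^{1/5}$, every $\alpha$-approximate sketching protocol for
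the MST of $n$ points in $\{0,1\}^n$ has sketch size
$\Omega(\log^2n/\log\alpha)$.
\end{theorem}
\begin{proof}
Let $\eta_a=(16\alpha)^an^{-1/2}$, and let $J$ be the largest integer with
$\eta_J\le1/4$. Then $J=\Omega(\log n/\log\alpha)$. Adding the inequalities of
Lemma~\ref{lem: scale} for $\eta_0,\dots,\eta_{J-1}$ gives
$\frac{Jn}{7}\log n\le\sum_{i\ge2}\phi_i(\eta_J)\le ns$. \qed
\end{proof}

\section{A Lower Bound for Monotone Multiplication of Clustered Matrices}
The hard matrix $A$ is random with about $M/4$ ones. We fix a typical column
of $B$ and charge the ones of $A$ to nodes that take part in processing this
column. A node that handles little data relevant to the column is charged
with few ones, since $A$ has no dense parts. Only few nodes handle much of
this data, and the ones charged to them can be decoded from a short string.
Since $A$ is incompressible, these ones are few as well.

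We regard the input bits $b_{kj}$ and the output bits as one-bit fields. The
{\em incoming} fields of a node are its input bits and the fields it receives.
Its {\em outgoing} fields are its output bits and the fields it sends. A
protocol has {\em load} at most $L$ if, for every node, the view can be written
with at most $L$ bits and the incoming fields have total length at most $L$.
Then $L\ge n$, and there are at most $nL+n^2\le2nL$ fields altogether. A
protocol with $r\ge1$ rounds has load $O(rn\log n)$.

Until Theorem~\ref{theo: lower}, we assume $n\log^2n\le M\le n^2$ and set
$$m=\frac M4,\quad p=\frac m{n^2},\quad \ell=\log\frac1p,\quad
\kappa=\left\lceil\frac{4\log n}{\ell}\right\rceil,\quad
L=\gamma n\Phi(M).$$
Here $\gamma\in(0,1)$ is a small constant to be chosen later. The constants
hidden in the $O(\cdot)$ notation do not depend on $\gamma$. We have
$p\le1/4$, $2\le\ell\le\log n$, $\kappa\ge4$ and $\Phi(M)^3=4pn\ell$.
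Moreover,
\begin{equation}\label{eq: par}
L^3=4\gamma^3mn^2\ell\qquad\mbox{and}\qquad L\kappa^7\log n=O(\gamma m).
\end{equation}
The second relation says that $\Phi(M)\kappa^7\log n=O(pn)$. If $p>n^{-1/2}$,
this holds because its left side is $(pn)^{1/3}\log^{O(1)}n$. Otherwise
$\kappa\le8$, and $\Phi(M)\log n\le(4pn)^{1/3}\log^{4/3}n\le4pn$ because
$\log^2n\le4pn$.

\subsection{The Hard Matrices}
A {\em list} is a sequence of at most $\kappa$ distinct indices from $[n]$. A
pair of lists $Y=(i_1,i_2,\dots)$ and $X=(k_1,k_2,\dots)$ {\em covers} the
position $(i_a,k_b)$ if $A$ contains $(i_a,k_{b'})$ for all $b'\le b$ and
$(i_{a'},k_b)$ for all $a'\le a$.

\begin{lemma}\label{lem: random}
Fix a map $D$ from bit strings to sets of positions. Let each entry of $A$ be
$1$ independently with probability $p$. With probability $1-o(1)$, uniformly
in $M$ and $D$, the following statements hold.
\begin{description}
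\item[(a)] $0.9m\le|A|\le1.1m$.
\item[(b)] $A$ has no $\kappa\times\kappa$ all-ones submatrix.
\item[(c)] For every $w\ge1$ and all families $\mathcal Y,\mathcal X$ of at
most $w$ lists each, the pairs in $\mathcal Y\times\mathcal X$ cover at most
$8pw^2+3w\kappa^7\ln(n+1)$ positions in total.
\item[(d)] $D$ maps no string of at most $m\ell/40$ bits to a subset of $A$ of
size at least $m/20$.
\end{description}
\end{lemma}
\begin{proof}
Part (a) follows from Chernoff's bound. Part (b) fails with probability at most
$n^{2\kappa}p^{\kappa^2}\le n^{-2\kappa}$. Part (d) fails with probability at
most $2^{m\ell/40+1}p^{m/20}=2^{1-m\ell/40}$.

For (c), first fix $w$, $\mathcal Y$ and $\mathcal X$. Call an index
{\em frequent} in a family if it occurs in more than $\kappa^2$ of its lists.
Each family uses at most $\kappa w$ indices, of which at most $w/\kappa$ are
frequent. So there are at most $2w^2$ positions $(i,k)$ such that $i$ occurs in
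$\mathcal Y$, $k$ occurs in $\mathcal X$, and at least one of them is frequent
in its family. For each such position, consider the event $(i,k)\in A$.

Next, delete the frequent indices from the lists. Every other covered position
remains covered. For each pair of shortened lists and each $a,b$, consider the
event that the pair covers its position $(i_a,k_b)$. This event has probability
$p^{a+b-1}$, and $\sum_{a,b\ge1}p^{a+b-1}=p/(1-p)^2\le2p$.

Let $Z_t$ range over the indicators of the events of both kinds, and let
$Z=\sum_tZ_t$. At most $Z$ positions are covered, and
$\mathrm{E}[Z]\le4pw^2$. An entry of $A$ is read by at most $d=\kappa^6$
events. Indeed, if it has a frequent index, then at most one event reads it.
Otherwise it is involved in at most $\kappa^4$ pairs of lists, each with at
most $\kappa^2$ events. Fact~\ref{fact: finner} with $U_t=e^{Z_t/d}$ gives
$$\mathrm{E}[e^{Z/d}]\le\prod_t\bigl(1+(e-1)\mathrm{E}[Z_t]\bigr)^{1/d}
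\le e^{8pw^2/d}.$$
By Markov's inequality, $Z$ exceeds the bound in (c) with probability at most
$(n+1)^{-3\kappa w}$. Padding with empty lists shows that there are at most
$(n+1)^{2\kappa w}$ pairs of families to consider. Thus (c) fails with
probability at most $\sum_{w\ge1}(n+1)^{-\kappa w}=o(1)$. \qed
\end{proof}

\subsection{Charging the Ones to the Nodes}
Fix a deterministic protocol that is monotone in $B$ and has load at most $L$
whenever (a) holds. Fix also a matrix $A$ satisfying (a) and (b). All views are
now fixed, and every field $g$ is a nondecreasing function $g(B)$ of $B$.

Call the first $q=\lceil n/2\rceil$ columns of $B$ {\em free}, and give the
other columns arbitrary fixed values. For $j\in[q]$ and $i,k\in[n]$, we define
two test matrices by their free columns. The matrix $P_{kj}$ has a single one
there, at $(k,j)$. The matrix $Q_{ij}$ has zeros there exactly at the positions
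$(k',j)$ with $(i,k')\in A$. Entrywise, we have
\begin{equation}\label{eq: order}
P_{kj}\le Q_{ij'}\qquad\mbox{unless $j=j'$ and $(i,k)\in A$.}
\end{equation}

A field $g$ {\em separates} $(i,k)$ in column $j$ if $g(P_{kj})>g(Q_{ij})$. By
(\ref{eq: order}), only positions in $A$ can be separated. The field is
{\em active} in column $j$ if it separates some position in that column. The
position $(i,k)$ is {\em served} in column $j$ if the output bit for $c_{ij}$
separates it in that column. If $(i,k)\in A$, then the correct value of
$c_{ij}$ is $1$ on $P_{kj}$ and $0$ on $Q_{ij}$. So $(i,k)$ is served whenever
this output bit is correct on both test matrices.

\begin{lemma}\label{lem: active}
Every field is active in at most one free column.
\end{lemma}
\begin{proof}
If $g$ separates $(i,k)$ in column $j$ and $(i',k')$ in column $j'\ne j$, then
(\ref{eq: order}) yields the contradiction
$$g(P_{kj})>g(Q_{ij})\ge g(P_{k'j'})>g(Q_{i'j'})\ge g(P_{kj}).$$
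\qed
\end{proof}

For the next three lemmata, fix a free column $j$, to which all these notions
will refer. Write $x_g(k)=g(P_{kj})$ and $y_g(i)=g(Q_{ij})$. Let $w_v$ be the
number of active fields that are incoming or outgoing at node $v$.

Each field $g$ other than an output bit gets a {\em threshold} $\theta_g$. If
$g$ is active, then $\theta_g$ is the $\kappa$-th largest of
$x_g(1),\dots,x_g(n)$, counted with multiplicity. Otherwise it is the largest
of them. Let
$$X_g=\{k: x_g(k)>\theta_g\},\qquad Y_g=\{i: y_g(i)<\theta_g\},$$
where $X_g$ is ordered by nonincreasing $x_g(k)$ and $Y_g$ by nondecreasing
$y_g(i)$. For an inactive field, both are empty. For an active field, clearly
$|X_g|<\kappa$. Also $|Y_g|<\kappa$ by (b), since $g$ separates $(i,k)$ for all
$i\in Y_g$ and all of the at least $\kappa$ indices $k$ with
$x_g(k)\ge\theta_g$. Thus $X_g$ and $Y_g$ are lists. An active input bit
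belongs to column $j$ and has threshold $0$. Hence $Y_g$ is empty for every
input bit $g$.

If $g$ is the output bit for $c_{ij}$ and is active, we set $Y_g=(i)$. All
other lists of output bits are empty.

A field $g$ {\em settles} $(i,k)$ if it separates $(i,k)$ and $i\in Y_g$. A
served position is settled by an output bit. For each served position, choose
a field $f$ that settles it and is computed as early as possible. It is not an
input bit, so it is an outgoing field of some node $v$. We {\em charge} the
position to $v$ {\em through} $f$. Then
\begin{equation}\label{eq: F}
f=F(g_1,\dots,g_N),
\end{equation}
where $F$ is nondecreasing and $g_1,\dots,g_N$ are earlier incoming fields of
$v$. None of them settles the position.

\begin{lemma}\label{lem: light}
If (c) holds, then at most $8pw_v^2+3w_v\kappa^7\ln(n+1)$ positions are charged
to node $v$.
\end{lemma}
\begin{proof}
Let $(i,k)$ be charged to $v$ through $f$. Since $f$ separates $(i,k)$ and $F$
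is nondecreasing, some argument $g$ in (\ref{eq: F}) separates it too. As $g$
does not settle it, $i\notin Y_g$. Hence $x_g(k)>y_g(i)\ge\theta_g$, so
$k\in X_g$.

By the order of the lists, $g$ separates $(i,k')$ for each $k'$ preceding $k$
in $X_g$, and $f$ separates $(i',k)$ for each $i'$ preceding $i$ in $Y_f$. All
these positions are in $A$, so the pair $(Y_f,X_g)$ covers $(i,k)$. Apply (c)
to the lists $Y_f$ of the active outgoing fields and the lists $X_g$ of the
active incoming fields of $v$. \qed
\end{proof}

The next lemma is the key step. It handles the nodes with large $w_v$.

\begin{lemma}\label{lem: decode}
There is a map $D$ from bit strings to sets of positions, depending on the
deterministic protocol but not on $A$ or $j$, with the following property. For
every set $V$ of nodes, some string of
$O\left(\sum_{v\in V}(L+w_v\kappa\log n)\right)$ bits is mapped to a subset of
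$A$ that contains all positions charged to the nodes in $V$.
\end{lemma}
\begin{proof}
For each $v\in V$, the string records the view of $v$ and the thresholds of all
its incoming fields. A threshold is no longer than its field, so this takes
$O(L)$ bits. For each active incoming or outgoing field $g$, the string also
records its rank among the fields of $v$, the lists $X_g$ and $Y_g$, the values
$x_g(k)$ for $k\in X_g$, and the values $y_g(i)$ for $i\in Y_g$. There are
$n^{O(1)}$ fields of $O(\log n)$ bits each, so this takes $O(\kappa\log n)$ bits
per active field.

The decoder goes through all $v\in V$, all active outgoing fields $f$ of $v$,
all $i\in Y_f$ and all $k\in[n]$. It obtains the function $F$ that computes $f$
from the view of $v$. For each argument $g$ of $F$, it forms
$$u_g=\begin{cases}
y_g(i)&\mbox{if } i\in Y_g,\\
\max\{x_g(k),\theta_g\}&\mbox{otherwise.}
\end{cases}$$
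The maximum is $x_g(k)$ if $k\in X_g$ and $\theta_g$ otherwise, so $u_g$ can be
read off the string. The decoder outputs $(i,k)$ if
$$F(u_{g_1},\dots,u_{g_N})>y_f(i).$$
Malformed strings are mapped to the empty set.

Suppose that $(i,k)\notin A$. Then $x_g(k)\le y_g(i)$ for every argument $g$.
Furthermore, $\theta_g\le y_g(i)$ if $i\notin Y_g$. Thus $u_g\le y_g(i)$ in both
cases, and $F(u_{g_1},\dots,u_{g_N})\le y_f(i)$. So $(i,k)$ is never output.

Suppose now that $(i,k)$ is charged to $v$ through $f$. No argument $g$ settles
it, so $i\in Y_g$ implies $y_g(i)\ge x_g(k)$. Thus $u_g\ge x_g(k)$ in both
cases, and $F(u_{g_1},\dots,u_{g_N})\ge x_f(k)>y_f(i)$. So $(i,k)$ is output.
\qed
\end{proof}

\begin{lemma}\label{lem: column}
Let $\gamma$ be a sufficiently small constant, and let $A$ satisfy (a)--(d) for
the map $D$ of Lemma~\ref{lem: decode}. If at most $80L$ fields are active in
column $j$, then at most $m/10$ positions are served in it.
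\end{lemma}
\begin{proof}
We have $\sum_vw_v\le160L$. Call $v$ {\em light} if $w_v\le\gamma n^2/L$, and
{\em heavy} otherwise. By Lemma~\ref{lem: light} and (\ref{eq: par}), the number
of positions charged to light nodes is at most
$$160L\left(\frac{8p\gamma n^2}{L}+3\kappa^7\ln(n+1)\right)=O(\gamma m).$$
This is at most $m/20$ for small $\gamma$.

There are at most $160L^2/(\gamma n^2)$ heavy nodes. By (\ref{eq: par}), the
string of Lemma~\ref{lem: decode} for these nodes has length
$$O\left(\frac{L^3}{\gamma n^2}+L\kappa\log n\right)
=O(\gamma^2m\ell+\gamma m).$$
This is at most $m\ell/40$ for small $\gamma$. By (d), fewer than $m/20$
positions are charged to heavy nodes. \qed
\end{proof}

If $A$ has at most $M/2$ ones, then any path through all its rows has Hamming
cost at most $M$. The following theorem therefore applies to every protocol
monotone in $B$ that is designed for MST cost at most $M$.

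\begin{theorem}\label{theo: lower}
Let $n\le M\le n^2$. Consider a randomized protocol monotone in $B$. Suppose
that for every $A$ with at most $M/2$ ones and every $B$, it stops within $r$
rounds and computes each entry of the Boolean product correctly with
probability at least $2/3$. Then
$$r=\Omega\left(1+\frac{1}{\log n}
\left(\frac Mn\log\frac{4n^2}{M}\right)^{1/3}\right).$$
This holds even if the last $\lfloor n/2\rfloor$ columns of $B$ are fixed
arbitrarily in advance.
\end{theorem}
\begin{proof}
At least one round is needed, since $c_{11}$ can equal $b_{21}$. This proves
the theorem for $M<n\log^2n$, where $\Phi(M)=O(\log n)$. For larger $M$, it
suffices to show that the load exceeds $L$. Suppose that it does not.

Draw $A$ as in Lemma~\ref{lem: random}, independently of the random bits of the
protocol. If (a) holds, let $S$ be the number of triples $(i,k,j)$ such that
$(i,k)$ is served in the free column $j$. Otherwise let $S=0$.

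A matrix satisfying (a) has at most $M/2$ ones. So for $(i,k)\in A$ and
$j\in[q]$, the output bit for $c_{ij}$ is correct on both $P_{kj}$ and $Q_{ij}$
with probability at least $1/3$. Consequently
$\mathrm{E}[S]\ge(0.3-o(1))qm$.

Now fix the random bits, and with them the map $D$. With probability $1-o(1)$,
the matrix $A$ satisfies (a)--(d). By Lemma~\ref{lem: active}, at most
$2nL/(80L)\le q/20$ free columns then have more than $80L$ active fields. By
Lemma~\ref{lem: column},
$$S\le q\cdot\frac m{10}+\frac q{20}\cdot1.1m<0.16qm.$$
Since $S\le1.1qm$ always holds, we get $\mathrm{E}[S]\le(0.16+o(1))qm$, a
contradiction. \qed
\end{proof}

\begin{remark}
The complete algorithm in \cite{Lin24} first tests whether the rows of $A$ or
the columns of $B$ are better clustered, and in the latter case it transposes
the problem. This does not help on our instances. The fixed columns of $B$ can
be chosen at pairwise distances $\Omega(n)$, so that every spanning tree of the
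columns of $B$ costs $\Omega(n^2)$.
\end{remark}

\section{An Optimal Monotone Protocol for Clustered Matrices}
In CLUS-MAT, each node reconstructs whole rows of $A$. The following protocol
also splits the rows, and it encodes the witnesses compactly.

\par\vskip 5pt\noindent
{\bf protocol} TILE-MAT$(A,B)$
\par\noindent
{\em Input}: Node $i$ holds the $i$-th rows of $A$ and $B$, for $i\in[n]$.
\par\noindent
{\em Output}: Node $i$ holds the $i$-th row of the Boolean product $C$.
\begin{enumerate}
\item The nodes learn a spanning tree of the rows of $A$ by
Lemma~\ref{lem: mst}. From now on, the rows of $A$ are taken in preorder of this
tree. Each node obtains the row preceding its own, finds the witnesses between
the two, and broadcasts their number. (The first row has no witnesses.) Let $M'$
be the maximum of $n$ and the total number of witnesses. Let
$t=\lceil\Phi(M')\rceil$ and $s=\lceil n/t\rceil$.
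\item The matrix $A$ is divided into at most $t$ strips of at most $s$ columns.
Each node tells node $u$ how many of its witnesses lie in the $u$-th strip. Node
$u$ cuts this strip from top to bottom into {\em tiles}. It makes each tile as
long as possible subject to two limits: at most $s$ rows, and at most $M'/t^2$
witnesses outside the first row. The boundaries of all tiles are made known to
all nodes.
\item The tiles are assigned disjoint teams of $\lfloor n/(3t^2)\rfloor$ nodes,
each with a leader. The holder of each row of a tile sends its part of the tile
to the leader. The first row is sent verbatim. Any other row is sent as the
number $d$ of its witnesses in the strip and the rank of their set among the
$\binom sd$ possible sets. The leader passes all this on to its team, whose
members reconstruct the tile.
\item The matrix $B$ is transposed, so that node $j$ holds its $j$-th column.
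Each team divides the $n$ columns of $B$ evenly among its members. For each tile,
with row set $Y$ and column set $X$, node $j$ sends $(b_{kj})_{k\in X}$ to the
team member in charge of column $j$. This member returns the bits
$\bigvee_{k\in X}(a_{ik}\wedge b_{kj})$ for $i\in Y$.
\item For each $i$, node $j$ computes $c_{ij}$ as the disjunction of the bits
returned for row $i$, and sends it to node $i$.
\end{enumerate}

Since $x\log(4/x)\le2$ for $0<x\le1$, we have $t=O(n^{1/3})$. Let
$R=\lceil t/\log n\rceil$.

\begin{lemma}\label{lem: tiles}
There are at most $3t^2$ tiles. Steps 1, 2 and 5 take $O(1)$ rounds.
\end{lemma}
\begin{proof}
At most $t$ tiles end a strip, and at most $t^2$ tiles have $s$ rows. For any
other tile, consider its rows except the first, together with the row following
the tile. They contain more than $M'/t^2$ witnesses within the strip. These sets
of witnesses are disjoint for different tiles, so there are fewer than $t^2$ such
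tiles.

Step 1 takes $O(1)$ rounds by Lemmata~\ref{lem: route} and~\ref{lem: mst}. In
Step 2, the boundaries of the $O(n^{2/3})$ tiles are routed to the first node and
distributed by Lemma~\ref{lem: multi}. Step 5 takes one round. \qed
\end{proof}

\begin{lemma}\label{lem: step3}
Step 3 takes $O(R)$ rounds.
\end{lemma}
\begin{proof}
Let $d_2,d_3,\dots$ be the numbers of witnesses in the rows of a tile after the
first. Their sum $\Delta$ satisfies $\Delta\le M'/t^2\le s^2$. The function
$x\log(es^2/x)$ is increasing for $0<x\le s^2$, and $s\le2n/t$. Hence
$$\sum_i\log\binom{s}{d_i}\le\log\binom{s^2}{\Delta}
\le\frac{M'}{t^2}\log\frac{4en^2}{M'}
=O\left(\frac{n\Phi(M')^3}{t^2}\right)=O(nt).$$
So a leader receives $O(s+nt/\log n)=O(Rn)$ messages, while each node sends $O(n)$
messages to the leaders. Apply Lemma~\ref{lem: route}, and then
Lemma~\ref{lem: multi} to the disjoint teams. \qed
\end{proof}

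\begin{lemma}\label{lem: step4}
Step 4 takes $O(R)$ rounds.
\end{lemma}
\begin{proof}
The transposition takes one round. There are $O(t^2)$ tiles, and each team member
is in charge of $O(t^2)$ columns. So every node sends and receives $O(t^2)$ strings
of at most $s$ bits. As $s\ge\log n$, they fit into $O(t^2s/\log n)=O(Rn)$ messages.
Apply Lemma~\ref{lem: route}. \qed
\end{proof}

\begin{theorem}\label{theo: upper}
The randomized protocol TILE-MAT is monotone in $B$ and always computes the Boolean
product of $A$ and $B$. If the rows of $A$ have an MST of cost at most $M$, where
$n\le M\le n^2$, then w.h.p. it takes $O(1+\Phi(M)/\log n)$ rounds. This is optimal
up to a constant factor among bounded-error protocols monotone in $B$.
\end{theorem}
\begin{proof}
The tiles partition $A$, so the output is correct. Steps 1--3 use only control
parts. Steps 4 and 5 copy one-bit fields and take their disjunctions, and their
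routes do not depend on $B$. Hence the protocol is monotone in $B$.

By the triangle inequality, a preorder path costs at most twice as much as its tree.
So $M'\le4M$ w.h.p. by Lemma~\ref{lem: mst}. As $\Phi$ is increasing on $[n,n^2]$
and $\Phi(x)^3/x$ is decreasing, this gives $\Phi(M')\le4^{1/3}\Phi(M)$. The round
bound follows from Lemmata~\ref{lem: tiles}--\ref{lem: step4}. Stopping the protocol
at this bound yields a protocol of the kind considered in
Theorem~\ref{theo: lower}, which shows optimality. \qed
\end{proof}

\section{Final Remarks}
Theorem~\ref{theo: lower} carries over to protocols monotone in $B$ for the
arithmetic, $(\max,+)$ and $(\max,\min)$ products of $0$-$1$ matrices. In each case,
a threshold applied to the outputs gives the Boolean product.

The theorem is false without monotonicity. The $O(n^{1/9+\epsilon})$-round protocol
mentioned in the introduction is polynomially faster than every protocol monotone in
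$B$ when $M\ge n^{\mu}$ for a constant $\mu>4/3$. The theorem also says nothing about
protocols that adapt their communication to $B$, as the sparse protocols in
\cite{CDKL21,CLT20} do unless they treat $B$ as dense.

Even a little adaptation would be hard to allow. Suppose that the view of node $k$
also included the number $\nu$ of ones in its own row of $B$. Following Berkowitz
\cite{Ber82}, the negation of $b_{kj}$ is then the nondecreasing predicate
$\sum_{j'\ne j}b_{kj'}\ge\nu$. Every Boolean function is a nondecreasing function of
its arguments and their negations. So the nodes could simulate an arbitrary protocol
by sending each bit together with its negation, and a lower bound would meet the
barrier of \cite{DKO14}.

\end{document}
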